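# Root-$n$ Calibration of Imperfect Computer Models Requires an $L_2$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter of an imperfect computer model is commonly defined by minimizing the $L_2$ distance between the model and the physical process. Tuo and Wu (2015) estimated it at the rate $n^{-1/2}$ and conjectured that this rate is lost for norms not equivalent to $L_2$. We settle the uniform version of this question for all monotone norms and all regular computer models with a nonvanishing gradient. The root-$n$ rate is attainable if and only if the norm is exactly a weighted $L_2$ norm with a square-integrable weight. For processes of smoothness $\alpha$ in $d$ variables, every norm not of $L_2$ type has minimax risk at least of order $n^{-2\alpha/(4\alpha+d)}$, and this gap is sharp. For a rearrangement-invariant norm that is not a function of finitely many even moments, estimating the parameter is, up to a factor $n^{o(1)}$, at least as hard as estimating the whole process. We also find the minimax exponent for every $L_p$ norm in a linear one-parameter model.

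## 1. Introduction

A computer model of a physical system usually has inputs whose values must be inferred from physical experiments. This task is called calibration. In most applications no value of these inputs reproduces the system exactly. Kennedy and O'Hagan (2001) account for the mismatch with a discrepancy function, but the parameter is then unidentifiable until one decides how the size of a discrepancy is measured.

Tuo and Wu (2016) measure it by the $L_2$ norm, and Tuo and Wu (2015) show that the resulting parameter can be estimated efficiently at the rate $n^{-1/2}$. Much later work is built around this target or close variants of it. See Plumlee (2017), Wong, Storlie and Lee (2017), Gu and Wang (2018), Tuo (2019) and Xie and Xu (2021). Zhang and Wang (2025) use a Sobolev norm, which is again a Hilbert norm. A user, however, may care about the largest error, the mean absolute error, or the average error over the worst tenth of the operating conditions. It is therefore important to know whether $L_2$ is a convenience or a necessity.

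Tuo and Wu (2015, Section 6) raise this question. They state that their results extend to norms equivalent to $L_2$, and they conjecture that no root-$n$ estimator exists for other norms, such as $L_\infty$. Their theorems concern one fixed physical process. We ask for a rate that holds uniformly over a smoothness class, since an experimenter does not know in advance how imperfect the model is.

This article answers the question for every *monotone* norm, that is, every norm under which a pointwise larger error is never better. There are three main results.

1. A norm that is not exactly an $L_2(\mu)$ norm has minimax risk at least of order $n^{-2\alpha/(4\alpha+d)}$ (Theorem 1). The root-$n$ rate holds precisely when $\mu$ has a square-integrable density (Theorem 2). Thus equivalence to $L_2$ is neither sufficient nor necessary.
2. If the norm is rearrangement invariant and is not determined by the even moments up to order $k$, the risk is at least of order $n^{-\alpha/(2\alpha+dk/(k+1))}$ (Theorem 3). The uniform form of the conjecture therefore holds for all such norms. No deterministic design avoids this loss.
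3. The first bound is attained by norms arbitrarily close to $L_2$ (Theorem 4). The second gives the exact exponent for all non-even $L_p$ norms, and for the even ones when $\alpha\le d$ (Theorem 5).

The lower bounds hold for each given computer model, and the norm need not be smooth or strictly convex.

Two lines of earlier work are closest to ours. Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Han, Jiao and Mukherjee (2020) estimate the *value* of an $L_p$ norm. We borrow moment matching from them, and the contrast between even and non-even $p$ goes back to their work. The rate in Theorem 1 is Ingster's testing rate (Ingster and Suslina, 2003). In Banach space theory, Kalton and Randrianantoanina (1994, Theorem 4.3) use sign changes to show that a linear best approximation onto a line forces an $L_2$ structure on a nonatomic order-continuous function space. See also Randrianantoanina (2001). Lemma 3 below is a relative of their theorem. The new step is to derive such geometric rigidity from the existence of an accurate estimator, for a target that has no explicit formula.

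Section 2 sets up the problem. Section 3 treats monotone norms, and Section 4 treats rearrangement-invariant norms. Exact rates for two examples are derived in Section 5, and Section 6 discusses the scope of the results.

## 2. Projection under a General Norm

Let $\Omega=[0,1]^d$ be the region of the control variables. The physical responses are
$$y_i^p=\zeta(x_i)+e_i,\qquad i=1,\dots,n,$$
where $\zeta$ is the true process and the $e_i$ are independent $\mathcal N(0,\sigma^2)$ errors. Unless a deterministic design is mentioned, the $x_i$ are i.i.d. uniform on $\Omega$ and independent of the errors. The computer output $y_\theta=y^s(\cdot,\theta)$, $\theta\in\Theta\subset\mathbf R^q$, is treated as known.

A norm $N$ on $C(\Omega)$ is *monotone* if $|f|\le|r|$ implies $N(f)\le N(r)$. All norms below are monotone and scaled so that $N(1)=1$. Hence $N\le\|\cdot\|_\infty$. We distinguish three subclasses.

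- $N$ is of *$L_2$ type* if $N(f)^2=\int f^2d\mu$ for a Borel measure $\mu$.
- $N$ is *diffuse* if $N(f)=\sup_w\int|f|w\,dx$ over some set of nonnegative integrable functions $w$. This includes the usual weighted $L_p$, Orlicz and Lorentz norms, and $L_\infty$.
- $N$ is *rearrangement invariant* if it comes from a rearrangement-invariant Banach function norm (Bennett and Sharpley, 1988). Then $N(f)$ is defined for bounded measurable $f$ and depends only on the distribution of $|f|$.

The calibration parameter is
$$\theta^*(\zeta)\in\operatorname*{argmin}_{\theta\in\Theta}N(\zeta-y_\theta).$$
Ties may be broken by any rule. The constants in our bounds do not depend on the rule.

### 2.1. Minimax Risk for Calibration

We use the following conditions on the computer model.

**A1:** $\Theta$ is compact. The map $\theta\mapsto y_\theta\in C(\Omega)$ is continuous, and twice continuously differentiable near an interior point $\theta_0$.

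**A2:** $y_\theta\ne y_{\theta_0}$ for $\theta\ne\theta_0$, and the components of $g=\frac{\partial y^s}{\partial\theta}(\cdot,\theta_0)$ are linearly independent.

**A3:** The vector $g(x)$ is nonzero for every $x\in\Omega$.

Fix $\alpha>d/2$ and $L>0$. Let $\mathcal F$ be the Hölder ball $\{\zeta:\|\zeta-y_{\theta_0}\|_{C^\alpha}\le L\}$. The processes for which the model is imperfect by an amount of order $\delta$ form the class
$$\mathcal F_K(\delta)=\Big\{\zeta\in\mathcal F:\ \|\zeta-y_{\theta_0}\|_\infty\le K\delta,\ \ \min_\theta N(\zeta-y_\theta)\ge\delta/K\Big\}.$$
Define
$$R_n=\inf_{\hat\theta}\sup_{\zeta\in\mathcal F}\big(E|\hat\theta-\theta^*(\zeta)|^2\big)^{1/2},$$
and define $R_n(\delta)$ in the same way over $\mathcal F_K(\delta)$. We say that the *lower bound of order $k$* holds if there are $K,c>0$ such that, for all large $n$,
$$R_n(\delta)\ge c\min\Big\{\delta,\ n^{-1/2}\big(n\delta^{2+d/\alpha}\big)^{-k/2}\Big\}\quad\text{for }n^{-1/2}\le\delta\le c\,n^{-\alpha/(2\alpha+d)}.\tag{2.1}$$
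The root-$n$ rate then fails at every discrepancy size $n^{-1/2}\ll\delta\ll n^{-\alpha/(2\alpha+d)}$. Equating the two terms in (2.1) gives
$$R_n\ge c\,n^{-\alpha/(2\alpha+dk/(k+1))}.\tag{2.2}$$

**Lemma 1.** *Under A1 and A2, there is $c_0>0$ such that $|\theta^*(\zeta)-\theta_0|\le\|\zeta-y_{\theta_0}\|_\infty/c_0$. Put $\zeta=y_{\theta_0}+\delta v$ and $t(v)=(\theta^*(\zeta)-\theta_0)/\delta$. As $\delta\to0$, uniformly over bounded sets of $v\in C(\Omega)$ and $z\in\mathbf R^q$,*
$$N\big(v-t(v)^Tg\big)=\delta^{-1}\min_\theta N(\zeta-y_\theta)+o(1)\le N(v-z^Tg)+o(1).\tag{2.3}$$

*Proof.* For some $c_0>0$ we have $N(y_\theta-y_{\theta_0})\ge2c_0|\theta-\theta_0|$ on $\Theta$. Near $\theta_0$ this follows from linear independence, and elsewhere from compactness. Since $N(y_{\theta^*}-y_{\theta_0})\le2N(\zeta-y_{\theta_0})$, the first claim follows. Thus $t(v)$ is bounded, and a Taylor expansion of $y_\theta$ gives (2.3). ∎

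## 3. Asymptotic Results for Monotone Norms

### 3.1. An Information Inequality

The usual method of two priors requires the target to concentrate under each prior (Tsybakov, 2009, Section 2.7.4). For a general norm, $\theta^*$ need not concentrate or even be continuous. The following lemma applies to an arbitrary target.

**Lemma 2.** *Let $Y_j=\beta_j\xi_j+Z_j$, $j=1,\dots,J$, with i.i.d. standard normal $Z_j$ and $|\beta_j|\le\beta$. Let $P_{0j}$ and $P_{1j}$ be finitely supported distributions on $[-A,A]$ with equal moments up to order $k$, and suppose $A\beta\le1/4$. Under $E_\lambda$, let the $\xi_j$ be independent with distributions $(1-\lambda)P_{0j}+\lambda P_{1j}$. For any function $t(\xi)\in\mathbf R^q$ and any estimator $T(Y)$, put $B_\lambda^2=E_\lambda|T-t(\xi)|^2$. Then*
$$E_1\big|t(\xi)-E_0t(\xi)\big|\le B_0+3B_1+C_k\sqrt J\,(A\beta)^{k+1}\int_0^1B_\lambda\,d\lambda .$$

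*Proof.* We may assume that the $B_\lambda$ are finite. Let $\psi(Y_j)$ have mean zero and variance one under $E_\lambda$. By the Schwarz inequality, $E[\psi(Y_j)\mid\xi_j]^2$ is at most the $\chi^2$ divergence of the conditional law of $Y_j$ from its marginal law. By convexity, this is at most $e^{4A^2\beta^2}-1<1/2$. So the squared maximal correlation of $\xi_j$ and $Y_j$ is below $1/2$.

For independent pairs, the maximal correlation of the two vectors equals the largest of the coordinatewise values (Witsenhausen, 1975). Writing $\operatorname{Var}$ for the trace of the covariance, we get $\operatorname{Var}_\lambda E(T\mid\xi)\le\frac12\operatorname{Var}_\lambda T$. Therefore
$$\operatorname{Var}_\lambda T\le2E_\lambda\operatorname{Var}(T\mid\xi)\le2B_\lambda^2.\tag{3.1}$$

Let $p_{\lambda j}$ be the marginal density of $Y_j$ and $\varphi$ the standard normal density. Then $p_{\lambda j}(y)\ge\varphi(y)e^{-|y|-1}$. Taylor's formula and the matching of moments give
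$$|p_{1j}(y)-p_{0j}(y)|\le C_k(A\beta)^{k+1}(1+|y|)^{k+1}e^{|y|}\varphi(y).$$
The Fisher information for $\lambda$ is thus
$$\sum_j\int\frac{(p_{1j}-p_{0j})^2}{p_{\lambda j}}\le C_kJ(A\beta)^{2k+2}.$$
The Cramér–Rao inequality and (3.1) yield $|\frac{d}{d\lambda}E_\lambda T|\le C_k\sqrt J(A\beta)^{k+1}B_\lambda$. Integrate this over $[0,1]$, and add the bounds $|E_0T-E_0t|\le B_0$ and $E_1|t-E_1T|\le(1+\sqrt2)B_1$. ∎

### 3.2. Reduction to a Geometric Condition

Our priors make the discrepancy oscillate on a fine grid. A *pattern* describes the oscillation. It assigns to each $x\in\Omega$ a random variable with finitely many values, where both the values and their probabilities are continuous in $x$. Each pattern has a smooth *background* $u$, a *center* $z\in\mathbf R^q$, a vector $b\in\mathbf R^q$, and the associated half-space
$$\{t\in\mathbf R^q:(t-z)^Tb\ge0\}.$$
The half-space records a constraint that the oscillation places on the projection. We use two types of pattern.

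**Type I.** A positive measure $\nu$ *norms* a positive function $f$ if $\int f\,d\nu=N(f)$ and $\int|r|\,d\nu\le N(r)$ for all $r\in C(\Omega)$. Such a measure exists: take the total variation of the measure given by the Hahn–Banach and Riesz theorems. Given $u$ and $z$, choose a continuous $f>|u-z^Tg|$ and a measure $\nu$ that norms it. Put $m=(u-z^Tg)/f$. The pattern takes the values $z^Tg(x)\pm f(x)$ with probabilities $(1\pm m(x))/2$, and
$$b=\int mg\,d\nu.$$
Its mean at $x$ is $u(x)$.

**Type II.** Here $N$ is rearrangement invariant and $u=0$. Write $N(a;\pi)$ for the norm of a function that equals $a_l$ on disjoint sets of measures $\pi_l$, $l=1,\dots,M$, and vanishes elsewhere. Averaging a function over disjoint sets does not increase $N$ (Bennett and Sharpley, 1988, Chapter 2, Theorem 4.8). Applied to a function carried by a fraction $\vartheta$ of each set, this gives
$$N(a;\pi')\ge\vartheta N(a;\pi)\qquad\text{if }\pi'\ge\vartheta\pi,\ 0\le\vartheta\le1.\tag{3.2}$$
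Let $0<a_1<\dots<a_M$ and $|z^Tg|\le a_1$. The pattern takes the values $z^Tg(x)\pm a_l$ with positive probabilities $p_{l\pm}(x)$. Put $\pi_l=\int(p_{l+}+p_{l-})\,dx$, let $\gamma$ be a subgradient of $N(\cdot;\pi)$ at $a$, and set
$$b=\sum_l\frac{\gamma_l}{\pi_l}\int(p_{l+}-p_{l-})\,g\,dx.$$

**Proposition 1.** *Assume A1 and A2. Consider a family of patterns of one type, with a common background, whose moments up to order $k$ agree at every $x$. If their half-spaces have no common point, then the lower bound of order $k$ holds. If the patterns are of type II, or if $N$ is diffuse, it also holds under every deterministic design, with constants that do not depend on the design.*

*Proof.* **Step 1: a finite subfamily.** Fix a pattern $P^0$ in the family. Let $A_0$ be $2\|u\|_\infty+1$ plus the largest absolute value that $P^0$ takes. By compactness, there are patterns $P^1,\dots,P^I$ in the family and $\kappa>0$ such that
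$$\min_{1\le i\le I}(t-z_i)^Tb_i\le-\kappa\qquad\text{for all }|t|\le A_0/c_0.\tag{3.3}$$
Let $\eta\in(0,1)$ be small. In Steps 2 and 3, constants denoted by $C$ do not depend on $\eta$. The symbol $o(1)$ refers to $n\to\infty$ with $\eta$ fixed, uniformly in the design and in $\delta\le n^{-\alpha/(2\alpha+d)}$.

**Step 2: the priors.** For type I patterns and a deterministic design, we first modify the measures $\nu_i$. Since $N$ is diffuse, the absolutely continuous signed measures $\nu$ with $\int|r|\,d|\nu|\le N(r)$ for all $r$ form a convex symmetric set that determines $N$. By the Hahn–Banach theorem, this set is weak-* dense in the dual unit ball. Replace each $\nu_i$ by such a measure, changing $\int f_i\,d\nu_i$ and $\int m_ig\,d\nu_i$ by at most $\eta$. The vectors $b_i$ are left unchanged.

Let $\bar\nu$ be Lebesgue measure, plus $\sum_i|\nu_i|$ for type I. Under a deterministic design, $\bar\nu$ is absolutely continuous. Choose an open ball $B\subset\Omega$ such that a larger concentric ball has $\bar\nu$-measure at most $\eta$. Choose a smooth $u_0$ supported in $B$, with $\|u_0\|_\infty\le\eta$, such that $u+u_0$ is not in the span of the components of $g$ on $B$.

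Take a grid of cubes of side $h=H\delta^{1/\alpha}$, where the constant $H$ is chosen below. Let $\phi$ be smooth and supported in $(0,1)^d$, with $0\le\phi\le1$ and $\phi=1$ on a set of measure at least $1-\eta$. Let $\phi_j$ be its rescaled copy on cube $j$, and call $\{\phi_j=1\}\cap\Omega$ a *plateau*. By Fubini's theorem, the grid can be translated so that the complement of the plateaus has $\bar\nu$-measure at most $\eta\bar\nu(\Omega)$.

Call a cube *active* if it meets $\Omega$ and misses $B$. Under a deterministic design, also require it to contain at most $H_1nh^d$ design points. The cubes violating this requirement have total volume at most $1/H_1$, so their $\bar\nu$-measure is at most $\eta$ for a large constant $H_1$. Let $D$ be the complement in $\Omega$ of the active plateaus. For large $n$ we have $\bar\nu(D)\le C\eta$.

Pick a point $\bar x_j\in\Omega$ in each active cube, and set
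$$v=u+u_0+\sum_{j\text{ active}}\phi_j\cdot\big(\xi_j-u(\bar x_j)\big),\qquad\zeta=y_{\theta_0}+\delta v.$$
Under prior $i$, the $\xi_j$ are independent and are drawn from $P^i$ at $\bar x_j$. Denote the expectation by $E^i$.

The functions $v$ are uniformly bounded, and $\|\delta v\|_{C^\alpha}$ is at most a constant times $\delta+H^{-\alpha}$. Hence $\zeta\in\mathcal F$ if $H$ and $n$ are large. Let $\chi:\Omega\to[0,1]$ be continuous and positive exactly on $B$. Then
$$\min_tN(v-t^Tg)\ge\min_tN\big(\chi\cdot(u+u_0-t^Tg)\big)>0.$$
By (2.3), $\zeta\in\mathcal F_K(\delta)$ for a suitable $K$. This holds for every choice of the $\xi_j$ among the values of $P^0,\dots,P^I$.

**Step 3: separation of the targets.** Fix $i\ge1$ and drop it from the notation. We construct a linear functional $\ell$, depending on $\xi$, such that $|\ell(r)|\le N(r)$ for all $r$ and
$$E\big[N(v-z^Tg)-\ell(v-z^Tg)\big]\le C\eta+o(1),\qquad|E\ell(g)-b|\le C\eta+o(1).\tag{3.4}$$
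Let $S$ equal the sign drawn in cube $j$ on the plateau of that cube, and let $S=0$ on $D$.

For type I, take $\ell(r)=\int Sr\,d\nu$. On an active cube with sign $\pm$,
$$v-z^Tg=(1-\phi_j)(u-z^Tg)\pm\phi_jf+o(1).$$
Thus $|v-z^Tg|\le f+\eta+o(1)$ on $\Omega$, so that $N(v-z^Tg)\le N(f)+\eta+o(1)$. Outside $D$ we have $S\cdot(v-z^Tg)=f+o(1)$ and $ES=m+o(1)$. Since $|\nu|(D)\le C\eta$, we obtain (3.4).

For type II, let $U_l$ be the union of the active plateaus on which the level $a_l$ was drawn. Its volume $|U_l|$ has mean $\pi_l+O(\eta)+o(1)$ and variance at most $h^d$. Hence
$$E\big||U_l|-\pi_l\big|\le C\eta+o(1).\tag{3.5}$$
Put $\vartheta=\min_l|U_l|/\pi_l\le1$ and
$$\ell(r)=\vartheta\sum_l\gamma_l\,|U_l|^{-1}\int_{U_l}Sr\,dx,$$
with $\ell=0$ if $\vartheta=0$. By (3.2) and the averaging property, $|\ell(r)|\le N(r)$. Also
$$\ell(v-z^Tg)=\vartheta\gamma^Ta+o(1)=\vartheta N(a;\pi)+o(1).$$
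Let $\pi'=(|U_1|,\dots,|U_{M-1}|,|U_M|+|D|)$. Since $|v-z^Tg|\le a_M+\eta+o(1)$ on $D$, (3.2) gives
$$N(v-z^Tg)\le N(a;\pi')+\eta+o(1)\le\max_l(\pi_l'/\pi_l)\,N(a;\pi)+\eta+o(1).$$
Finally,
$$E\int_{U_l}Sg\,dx=\int(p_{l+}-p_{l-})g\,dx+O(\eta)+o(1).$$
Together with (3.5), these relations prove (3.4).

Now let $t=t(v)$. By (2.3),
$$\ell(v-z^Tg)-(t-z)^T\ell(g)=\ell(v-t^Tg)\le N(v-z^Tg)+o(1).$$
So (3.4) gives $E^i[(t-z_i)^T\ell(g)]\ge-C\eta-o(1)$ for every $i\ge1$.

Put $\Lambda=E^0t$. Then $|\Lambda|\le A_0/c_0$ by Lemma 1. By (3.3) and (3.4), some $i$ satisfies $E^i[(\Lambda-z_i)^T\ell(g)]\le-\kappa+C\eta+o(1)$. Subtract the two inequalities and use $|\ell(g)|\le C$. For a small fixed $\eta$ and all large $n$, we obtain
$$E^i|t-E^0t|\ge c_1>0.\tag{3.6}$$

**Step 4: the information bound.** Under the random design, $nh^d$ is at least a constant times $n^{1-d/(2\alpha)}$. By the Chernoff bound, with probability tending to one every cube contains at most $3nh^d$ design points. Condition on such a design. The priors and the index $i$ in (3.6) do not depend on it.

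Under either kind of design, the data reduce by sufficiency to the model of Lemma 2, with $J\le Ch^{-d}$ and
$$\beta_j^2=\sigma^{-2}\delta^2\sum_{i'=1}^n\phi_j(x_{i'})^2\le\beta^2:=Cn\delta^{2+d/\alpha}.$$
The condition $A\beta\le1/4$ holds if the constant $c$ in (2.1) is small. Apply Lemma 2 to priors $0$ and $i$, with the estimator $(\hat\theta-\theta_0)/\delta$. In the random case, average the result over the designs in the above event and use Jensen's inequality. Since $J\beta^2\le Cn\delta^2$, (3.6) yields
$$c_1\le C\Big\{1+(n\delta^2)^{1/2}\big(n\delta^{2+d/\alpha}\big)^{k/2}\Big\}\,R_n(\delta)/\delta.$$
This is (2.1). ∎

### 3.3. Uniqueness of the $L_2$ Norm

It remains to decide when the half-spaces can have a common point.

**Lemma 3.** *Assume A1–A3. Suppose that for every smooth $u$, the half-spaces of all type I patterns with background $u$ have a common point $t_u$. Then $N$ is of $L_2$ type.*

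*Proof.* Let $\mathcal W$ be the set of measures $dw=f^{-1}d\nu$, where $f$ is positive and continuous and $\nu$ norms $f$. Put $G_w=\int gg^Tdw$. Every positive multiple of $f$ is also normed by $\nu$, so every center $z$ is admissible for a large enough multiple. Thus
$$(t_u-z)^T\int(u-z^Tg)\,g\,dw\ge0\qquad\text{for all }z\in\mathbf R^q.$$
Letting $z$ approach $t_u$ along each direction, from both sides, we get
$$\int ug\,dw=G_wt_u\qquad\text{for all }w\in\mathcal W.\tag{3.7}$$

Every nonempty open set $O$ has positive measure under some $w\in\mathcal W$. Indeed, let $\chi\ge0$ be a nonzero continuous function vanishing outside $O$, and let $f=\chi+\tau$ with $0<\tau<N(\chi)$. If $\nu$ norms $f$ and $\nu(O)=0$, then $N(f)\le\tau<N(\chi)$, which is impossible.

A countable positive combination of members of $\mathcal W$ therefore gives a probability measure $\mu$ with full support that satisfies (3.7). By A2, $G_\mu$ is invertible, so $t_u=G_\mu^{-1}\int ug\,d\mu$. Since $u$ is arbitrary, (3.7) becomes
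$$g\,dw=G_wG_\mu^{-1}g\,d\mu .$$
By A3, $dw=\lambda(x)\,d\mu$ with the continuous function $\lambda=g^TG_wG_\mu^{-1}g/|g|^2$. Moreover $G_wG_\mu^{-1}g(x)=\lambda(x)g(x)$ for $\mu$-almost every $x$, and hence for every $x$. So $\lambda$ takes its values among the eigenvalues of one matrix. As $\Omega$ is connected, $\lambda$ is constant.

We have shown that each positive $f$ is normed by $N(f)\|f\|_{L_2(\mu)}^{-2}f\,d\mu$. Put $\varrho(f)=N(f)/\|f\|_{L_2(\mu)}$. For positive $f$ and $r$, it follows that
$$\varrho(r)\ge\varrho(f)\cos\angle(f,r),$$
where the angle is taken in $L_2(\mu)$. Divide the segment from $f$ to $r$ into $j$ equal parts and apply this inequality to each part. The angles are $O(1/j)$, so the product of the cosines tends to one. Hence $\varrho(r)\ge\varrho(f)$, and by symmetry $\varrho$ is constant on positive functions. Since $N(f)=\lim_{\tau\downarrow0}N(|f|+\tau)$, we conclude that $N=\|\cdot\|_{L_2(\mu)}$. ∎

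**Theorem 1.** *Assume A1–A3, and let $N$ be a monotone norm that is not of $L_2$ type. Then the lower bound of order one holds. In particular, for all large $n$,*
$$R_n\ge c\,n^{-2\alpha/(4\alpha+d)}.$$
*If $N$ is diffuse, the same is true under every deterministic design.*

*Proof.* By Lemma 3, for some $u$ the half-spaces of the type I patterns have no common point. All these patterns have mean $u$. Apply Proposition 1 with $k=1$. ∎

Condition A3 cannot be omitted. If $y_\theta=\theta g$ and $g(x_0)=0$, the norm $(\|f\|_2+|f(x_0)|)/2$ defines the same parameter as $L_2$.

We can now characterize the root-$n$ rate.

**Theorem 2.** *Assume A1–A3, and let $N$ be monotone. If $\liminf\sqrt n\,R_n<\infty$, then*
$$N(f)^2=\int f^2w\,dx\quad\text{for some nonnegative }w\in L_2(\Omega).\tag{3.8}$$
*Conversely, if (3.8) holds and $L$ is a sufficiently small constant, then $R_n=O(n^{-1/2})$.*

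*Proof.* Suppose $\liminf\sqrt nR_n<\infty$. By Theorem 1, $N=\|\cdot\|_{L_2(\mu)}$ for some $\mu$. Let $u$ be smooth with $\|u\|_2\le1$, and compare $\zeta_0=y_{\theta_0}$ with $\zeta_1=y_{\theta_0}+n^{-1/2}u$. The Kullback–Leibler divergence between the two samples is at most $1/(2\sigma^2)$. We have $\theta^*(\zeta_0)=\theta_0$, and by Lemma 1,
$$\sqrt n\,(\theta^*(\zeta_1)-\theta_0)\to G_\mu^{-1}\int ug\,d\mu.$$
Le Cam's two-point bound shows that this limit is bounded uniformly in $u$. So $g\,d\mu$ has a density in $L_2(\Omega)$. Since $|g|$ is bounded below, (3.8) follows.

For the converse, let $Q(\theta)=\int(\zeta-y_\theta)^2w\,dx$. If $U$ is a small closed ball around $\theta_0$ and $L$ is small, then $\theta^*\in U$ and $Q$ is strongly convex on $U$, uniformly over $\mathcal F$. Let $\hat\theta$ minimize
$$\hat Q(\theta)=\int y_\theta^2w\,dx-\frac2n\sum_{i=1}^ny_i^p\,y_\theta(x_i)\,w(x_i)$$
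over $U$. Strong convexity gives $|\hat\theta-\theta^*|\le C\sup_U|\nabla\hat Q-\nabla Q|$.

The right side is the supremum of a centered empirical average over a class that is Lipschitz in $\theta$. Its envelope and Lipschitz constant are bounded by $C|y^p|w(x)$, whose second moment is bounded over $\mathcal F$. The supremum therefore has second moment $O(1/n)$, by the uniform entropy maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1). ∎

## 4. Rearrangement-Invariant Norms

Most norms used in practice depend only on the distribution of the absolute error. For these norms more moments can be matched, and A3 is not needed.

Let $k\ge2$ be even. We say that $N$ is *determined by its moments up to order $k$* if, for bounded $f$, the value $N(f)$ is a function of $\int f^2,\int f^4,\dots,\int f^k$. For $k=2$, homogeneity forces $N=\|\cdot\|_2$.

Write $N_M(a)=N(a;(1/M,\dots,1/M))$. Call $a\in\mathbf R^M$ *regular* if its coordinates are distinct and positive and $N_M$ is differentiable at $a$. By convexity, regular points are dense in the positive orthant.

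**Lemma 4.** *Suppose that for every $M$ and every regular $a$, there is an odd polynomial $\psi$ of degree less than $k$ such that $\nabla N_M(a)=(\psi(a_l)/M)_{l\le M}$. Then $N$ is determined by its moments up to order $k$.*

*Proof.* Since $N_M(a)\le\max_l|a_l|$, we have $M^{-1}\sum_l|\psi(a_l)|\le1$. Suppose the empirical distribution of $a$, with at most one coordinate omitted, stays in a bounded interval and converges to a law that dominates a positive multiple of a uniform law. The coefficients of $\psi$ are then bounded as $M\to\infty$, because all norms on a finite-dimensional space are equivalent.

Let $\omega(\tau)$ be the norm of the indicator of a set of measure $\tau$. We first show that $\omega(0+)=0$. Fix $A>1$, and take a regular $a$ whose coordinates are within $1/M$ of $(1/M,\dots,(M-1)/M,A)$. Then
$$a_M\,\omega(1/M)\le N_M(a)=M^{-1}\sum_la_l\psi(a_l)\le1+a_M\psi(a_M)/M.$$
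Letting $M\to\infty$ gives $\omega(0+)\le1/A$, and $A$ is arbitrary.

Write $N(P)$ for the norm of a function with distribution $P$. Let $P_0$ and $P_1$ be distributions on $[0,A]$ with equal even moments up to order $k$, and let $\mathcal U$ be uniform on $[0,A]$. By (3.2), approximation by simple functions, and the triangle inequality,
$$(1-\tau)N(P_i)\le N\big((1-\tau)P_i+\tau\mathcal U\big)\le N(P_i)+A\,\omega(\tau).$$
It therefore suffices to prove $N(P_0)=N(P_1)$ when both distributions dominate $\tau\mathcal U$ for some $\tau>0$.

Let $F_\lambda^{-1}$ be the quantile function of $P_\lambda=(1-\lambda)P_0+\lambda P_1$. It is Lipschitz with constant $A/\tau$, and
$$\|F_\lambda^{-1}-F_{\lambda'}^{-1}\|_\infty\le A|\lambda-\lambda'|/\tau.$$
Take a regular $a$ within $1/M$ of $(F_\lambda^{-1}(l/M))_l$, and put $a'=(F_{\lambda'}^{-1}(l/M))_l$. For large $M$, the coefficients of $\psi$ are bounded by a constant independent of $\lambda$. Let $\Phi$ be the primitive of $\psi$ with $\Phi(0)=0$. Convexity and Taylor's formula give
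$$N_M(a')-N_M(a)\ge\frac1M\sum_l\psi(a_l)(a_l'-a_l)\ge\frac1M\sum_l\{\Phi(a_l')-\Phi(a_l)\}-C\max_l|a_l'-a_l|^2.$$
Since $\Phi$ is even and of degree at most $k$, the last sum tends to zero as $M\to\infty$. Thus $N(P_{\lambda'})-N(P_\lambda)\ge-C(\lambda-\lambda')^2$. The same holds with $\lambda$ and $\lambda'$ interchanged, so $N(P_\lambda)$ is constant in $\lambda$. ∎

**Theorem 3.** *Assume A1 and A2, and let $N$ be rearrangement invariant. If $k\ge2$ is even and $N$ is not determined by its moments up to order $k$, then the lower bound of order $k$ holds, both under the random design and under every deterministic design. In particular:*

*(i) If $N\ne\|\cdot\|_2$, then $R_n\ge c\,n^{-3\alpha/(6\alpha+2d)}$ for large $n$.*

*(ii) If $N$ is not determined by finitely many even moments, then $R_n\ge n^{-\alpha/(2\alpha+d)-o(1)}$.*

*Proof.* By Lemma 4, there is a regular point $a_1<\dots<a_M$ at which $\gamma^0=\nabla N_M(a)$ is not in the span of the vectors $(a_l^j)_l$, $j=1,3,\dots,k-1$. This forces $M>k/2$. Choose $\rho\in[-1/2,1/2]^M$ orthogonal to these vectors, with $\rho^T\gamma^0>0$.

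Let $\mathbf e$ range over the $2q$ signed coordinate vectors of $\mathbf R^q$. Put $G=\int gg^Tdx$ and $m_{\mathbf e}=\kappa\,\mathbf e^TG^{-1}g$, with $\kappa>0$ so small that $|m_{\mathbf e}|\le1$. Then $\int m_{\mathbf e}g\,dx=\kappa\mathbf e$. The probabilities
$$p^0_{l\pm}(x)=\frac{1\pm m_{\mathbf e}(x)\rho_l}{2M}\ge\frac1{4M}$$
on the points $\pm a_l$ give the same moments up to order $k$ as the uniform distribution on these points.

Now shift the points by $\tau\mathbf e^Tg(x)$, with $\tau>0$ small. The $(k+1)\times2M$ Vandermonde matrix of the shifted points has full row rank. Its pseudoinverse gives continuous positive probabilities $p_{l\pm}=p^0_{l\pm}+O(\tau)$ that restore the moments of orders $0,\dots,k$. We obtain $2q$ patterns of type II, with centers $\tau\mathbf e$ and common moments up to order $k$.

As $\tau\to0$, we have $\pi_l\to1/M$. By (3.2), $N(\cdot;\pi)\to N_M$ uniformly on bounded sets. The subgradients of $N(\cdot;\pi)$ at $a$ are bounded, and each of their limit points is a subgradient of $N_M$ at $a$. So they converge to $\gamma^0$, and
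$$b_{\mathbf e}\to\kappa(\rho^T\gamma^0)\,\mathbf e.$$

Fix $\tau$ so small that each $b_{\mathbf e}$ is a positive multiple of $\mathbf e+\mathbf e'$, where $\mathbf e'$ has $\ell_1$ norm at most $1/2$. Given $t\in\mathbf R^q$, choose $\mathbf e$ with $\mathbf e^Tt=-|t|_\infty$. Then
$$(t-\tau\mathbf e)^T(\mathbf e+\mathbf e')\le-(|t|_\infty+\tau)/2<0.$$
The half-spaces have no common point, and Proposition 1 applies. Parts (i) and (ii) follow from (2.2), with $k=2$ and $k\to\infty$ respectively. ∎

The rate in (ii) is the optimal rate for estimating $\zeta$ itself (Stone, 1982).

A small perturbation of the uniform density on $[0,1]$, orthogonal to $1,x^2,\dots,x^k$, shows that a finite $L_p$ norm is determined by its moments up to order $k$ only if $p$ is even and $p\le k$. A similar perturbation shows that (ii) covers the average of $|f|$ over its worst tenth. It also covers $L_\infty$, because Gauss quadrature gives a distribution with the same first $k$ moments as the uniform one and a smaller maximum.

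## 5. Examples with Exact Rates

In this section $y^s(x,\theta)=\theta g(x)$, where $g\in C^\alpha$ is positive, $\Theta=[-1,1]$, $\theta_0=0$ and $L\le\min g$. For each norm considered, the minimizer over $\mathbf R$ is unique and lies in $\Theta$. The estimators use products of independent projection estimates, a standard device for polynomial functionals (Kerkyacharian and Picard, 1996).

Let $\epsilon$ be the target rate, and take $h\asymp\epsilon^{1/\alpha}$ with $1/h$ an integer. Let $\mathcal K$ be the kernel of the $L_2$ projection onto piecewise polynomials of degree less than $\alpha$ on the grid of side $h$. For an even $p\ge4$, split the sample into $p-1$ nearly equal parts. The average of $y_i^p\mathcal K(\cdot,x_i)$ over part $l$ has the form
$$\hat\zeta_l=\zeta+\Delta+Z_l,\qquad\|\Delta\|_\infty\le C\epsilon,$$
where $\Delta$ is deterministic and the $Z_l$ are independent and centered. The covariance of $Z_l(x)$ and $Z_l(x')$ is $O(n^{-1}h^{-d})$ if $x$ and $x'$ lie in the same cube, and $O(n^{-1})$ otherwise. Hence, for a set $S$ of $j\ge1$ indices,
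$$E\Big(\int f\prod_{l\in S}Z_l\Big)^2\le Cn^{-j}h^{-d(j-1)}\|f\|_2^2.\tag{5.1}$$

Write $t=\theta-\theta^*$, $r=\zeta-\theta^*g$ and $D=\|r\|_{p-2}+\epsilon$. We will find a function $\Psi$ and a polynomial $\hat\Psi$ of odd degree, computed from the data, such that for all $\theta$,
$$|\Psi(\theta)|\ge c|t|(\|r\|_{p-2}+|t|)^{p-2},\qquad|\hat\Psi(\theta)-\Psi(\theta)|\le W(D+|t|)^{p-2},\tag{5.2}$$
with $EW^2\le C\epsilon^2$. Every real root of $\hat\Psi$ then satisfies $|t|\le\epsilon+CW$, so $R_n\le C\epsilon$.

### 5.1. Example 1: a norm arbitrarily close to $L_2$

Let $0<\tau<1$. Let $w_\pm$ equal $1\pm\tau$ on one half of the cube $\Omega$ and $1\mp\tau$ on the other half. Define
$$N(f)^4=\frac12\Big(\int f^2w_+\Big)^2+\frac12\Big(\int f^2w_-\Big)^2.$$
This is a diffuse monotone norm, and $\|f\|_2\le N(f)\le(1+\tau^2)^{1/4}\|f\|_2$.

**Theorem 4.** *For this norm, $R_n\asymp n^{-2\alpha/(4\alpha+d)}$.*

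*Proof.* The square of $N$ is not additive over functions supported in different halves. So $N$ is not of $L_2$ type, and Theorem 1 gives the lower bound.

For the upper bound, take $p=4$, $\epsilon=n^{-2\alpha/(4\alpha+d)}$ and
$$\hat\Psi(\theta)=\sum_\pm\int w_\pm(\hat\zeta_1-\theta g)(\hat\zeta_2-\theta g)\cdot\int w_\pm g\,(\hat\zeta_3-\theta g).$$
Define $\Psi$ by replacing each $\hat\zeta_l$ with $\zeta$. Then $\Psi(\theta^*)=0$ and $-\Psi'(\theta)\ge c\|r-tg\|_2^2$. Integrating gives the first part of (5.2).

Since $n^{-2}h^{-d}\asymp\epsilon^4$, (5.1) shows that the first factors of $\hat\Psi$ have errors at most $W_1(D+|t|)$ and the second factors have errors at most $W_2$. Here $W_1$ and $W_2$ are independent, with second moments $O(\epsilon^2)$. The second part of (5.2) holds with $W=C(W_1+W_2+W_1W_2/\epsilon)$. ∎

### 5.2. Example 2: the $L_p$ norms

**Theorem 5.** *Let $N=\|\cdot\|_p$. If $p\in[1,\infty]$ is not an even integer, then*
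$$R_n=n^{-\alpha/(2\alpha+d)+o(1)}.$$
*If $p\ge4$ is even, then*
$$R_n\asymp n^{-1/(2+\kappa_p)},\qquad\kappa_p=\frac{(p-2)d}{(p-2)\alpha+\min(\alpha,d)}.$$

*Proof.* For non-even $p$, the lower bound is Theorem 3(ii). The parameter $\theta^*$ is the root of $\int g|\zeta-\theta g|^{p-1}\operatorname{sgn}(\zeta-\theta g)$ if $1<p<\infty$. It is a weighted median of $\zeta/g$ if $p=1$, and the root of $\max(\zeta-\theta g)+\min(\zeta-\theta g)$ if $p=\infty$.

In each case $\theta^*$ is nondecreasing in $\zeta$, and adding $\tau g$ to $\zeta$ adds $\tau$ to $\theta^*$. So $\theta^*$ is Lipschitz for the supremum norm. Plugging in a continuous estimator of $\zeta$ with the classical supremum-norm risk $O((\log n/n)^{\alpha/(2\alpha+d)})$ gives the upper bound.

Now let $p$ be even and $\epsilon=n^{-1/(2+\kappa_p)}$. Take
$$\Psi(\theta)=\int g\,(\zeta-\theta g)^{p-1},\qquad\hat\Psi(\theta)=\int g\prod_{l=1}^{p-1}(\hat\zeta_l-\theta g).$$
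The first part of (5.2) follows from $|x^{p-1}-y^{p-1}|\ge c|x-y|(|x|+|y|)^{p-2}$.

The nonrandom part of $\hat\Psi-\Psi$ is at most $C\epsilon(D+|t|)^{p-2}$. The rest is a linear combination of terms
$$t^i\int g^{i+1}(r+\Delta)^m\prod_{l\in S}Z_l,\qquad|S|=j\ge1,\quad i+m+j=p-1.$$
By (5.1) and $\epsilon\le D$, it suffices to prove
$$n^{-j}h^{-d(j-1)}\int(r+\Delta)^{2m}\le C\epsilon^{2j}D^{2m}.\tag{5.3}$$

Put $\vartheta=(p-2)\alpha/((p-2)\alpha+d)$. Since $r$ is bounded in $C^\alpha$, the Gagliardo–Nirenberg inequality gives
$$\|r+\Delta\|_\infty\le CD^\vartheta\le CD\epsilon^{\vartheta-1}.$$
As $2m-(p-2)\le p-2j$, the integral in (5.3) is at most $CD^{2m}\epsilon^{-(1-\vartheta)(p-2j)_+}$. Because $n\epsilon^2=\epsilon^{-\kappa_p}$, (5.3) holds provided that
$$-j\kappa_p+(j-1)d/\alpha+(1-\vartheta)(p-2j)_+\le0,\qquad1\le j\le p-1.$$
The left side is convex in $j$. It is nonpositive at $j=1$ and $j=p-1$ by the definition of $\kappa_p$. This proves the upper bound.

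If $\alpha\le d$, the matching lower bound is Theorem 3 with $k=p-2$. If $\alpha>d$, put $A=\epsilon^\vartheta$, and let $\phi_1,\phi_2$ be disjoint nonnegative smooth bumps of height one and width $h_1=HA^{1/\alpha}$. Let $\zeta_0=A(\phi_1-\tau\phi_2)$, where $\tau\asymp1$ is chosen so that $\theta^*(\zeta_0)=0$. Let $\zeta_1=\zeta_0+\epsilon\phi_1$. Both functions belong to $\mathcal F$ when $H$ is large.

Since $A^{p-2}h_1^d\asymp\epsilon^{p-2}$, the function $\Psi$ for $\zeta_1$ satisfies $\Psi(0)\ge c\epsilon^{p-1}$ and $|\Psi'|\le C\epsilon^{p-2}$ on $[0,\epsilon]$. Thus $\theta^*(\zeta_1)\ge c\epsilon$. The Kullback–Leibler divergence is of order $n\epsilon^2h_1^d\asymp n\epsilon^{2+\kappa_p}=1$, and Le Cam's bound completes the proof. ∎

## 6. Concluding Remarks and Further Discussions

Among monotone norms, only weighted $L_2$ norms allow calibration at a uniform root-$n$ rate. An arbitrarily small departure from them can cost a power of $n$. This gives the $L_2$ definition of the calibration parameter a statistical justification beyond its convenience.

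Our lower bounds are minimax statements, and the difficult processes have discrepancies that are nonzero but small, of size up to $n^{-\alpha/(2\alpha+d)}$. We make no claim about the rate at one fixed process with a large discrepancy, where a smooth norm may behave better. Norms involving derivatives, such as those of Zhang and Wang (2025), are not monotone and are not covered.

Some restriction on the design is also needed. Consider Example 1 on $\mathcal F_K(\delta)$, with $\delta$ known and $n^{-1/2}\ll\delta\le1$. Draw $m\asymp n\delta^2$ uniform sites and make $n/m$ runs at each. Averaging the two halves of the runs at each site estimates $\delta^{-1}\int w_\pm g\zeta$ and $\delta^{-2}\int w_\pm\zeta^2$ with error $O(m^{-1/2})$. These quantities determine $\theta^*/\delta$ in a Lipschitz way, because $|\Psi'|\ge c\delta^2$ on this class. The resulting error is $O(\delta m^{-1/2})=O(n^{-1/2})$. For $\delta\ll n^{-\alpha/(2\alpha+d)}$, Theorem 1 rules this out under every deterministic design. Which norms can be calibrated at the root-$n$ rate over all of $\mathcal F$ by randomized or sequential designs remains open.

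## References

Bennett, C. and Sharpley, R. (1988). *Interpolation of Operators*. Academic Press.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

Gu, M. and Wang, L. (2018). Scaled Gaussian stochastic process for computer model calibration and prediction. *SIAM/ASA J. Uncertain. Quantif.* **6** 1555–1583.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* **177** 1243–1294.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kalton, N. J. and Randrianantoanina, B. (1994). Surjective isometries on rearrangement-invariant spaces. *Quart. J. Math. Oxford* **45** 301–327.

Kennedy, M. C. and O'Hagan, A. (2001). Bayesian calibration of computer models. *J. R. Stat. Soc. Ser. B* **63** 425–464.

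Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24** 485–507.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

Plumlee, M. (2017). Bayesian calibration of inexact computer models. *J. Amer. Statist. Assoc.* **112** 1274–1285.

Randrianantoanina, B. (2001). Norm-one projections in Banach spaces. *Taiwanese J. Math.* **5** 35–95.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Tuo, R. (2019). Adjustments to computer models via projected kernel calibration. *SIAM/ASA J. Uncertain. Quantif.* **7** 553–578.

Tuo, R. and Wu, C. F. J. (2015). Efficient calibration for imperfect computer models. *Ann. Statist.* **43** 2331–2352.

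Tuo, R. and Wu, C. F. J. (2016). A theoretical framework for calibration in computer models: parametrization, estimation and convergence properties. *SIAM/ASA J. Uncertain. Quantif.* **4** 767–795.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* **28** 100–113.

Wong, R. K. W., Storlie, C. B. and Lee, T. C. M. (2017). A frequentist approach to computer model calibration. *J. R. Stat. Soc. Ser. B* **79** 635–648.

Xie, F. and Xu, Y. (2021). Bayesian projected calibration of computer models. *J. Amer. Statist. Assoc.* **116** 1965–1982.

Zhang, Q. and Wang, W. (2025). Sobolev calibration of imperfect computer models. arXiv:2404.00630.
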